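\documentclass[10pt]{article}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{Pr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bphi}{\bar\phi}

\begin{document}

\title{Exact Convergence of a Robust Stochastic SQP Method with a Fixed Sample Size through a Divergent Penalty Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The robust stochastic sequential quadratic programming method of Qiu and Kungurtsev is analyzed with growing samples and a bounded penalty parameter, but it is tested with a fixed sample size. We determine its limiting behavior at a fixed sample size, for curved equality constraints, a Euclidean step bound and spherically symmetric gradient noise. The average Karush--Kuhn--Tucker residual tends to zero if and only if the penalty parameter diverges, and this happens if and only if the noise is unbounded. For Gaussian noise and nondegenerate problems, the average over $K$ iterations has exact order $(\log K)^{-1/2}$, although the residual itself does not converge. For noise with a power tail, the residual itself converges to zero almost surely. No step size schedule, variance reduction or interpolation condition is involved.
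\end{abstract}

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{eq:prob}
\min_{x\in\R^n}\ f(x)=\E[F(x,\xi)]\qquad\text{s.t.}\quad h(x)=0,
\end{equation}
where $h:\R^n\to\R^m$ can be evaluated exactly and $f$ only by sampling $\xi$. Qiu and Kungurtsev \cite{QK} proposed a sequential quadratic programming (SQP) method for \eqref{eq:prob}, also allowing inequalities. It joins the robust subproblems of Burke and Han \cite{BH} to the stochastic line search of Paquette and Scheinberg \cite{PS}. Their analysis lets the sample size grow as the steps shrink, and it includes a sampling rule designed to keep the penalty parameter bounded. Their experiments on standard test problems use a fixed sample size and Gaussian noise. In that regime the noise never vanishes, and nothing stops rare large gradients from driving the penalty parameter to infinity.

Does the method then still approach Karush--Kuhn--Tucker (KKT) points? Each of the two defects suggests that it does not. We show that the second defect can repair the first.

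Earlier stochastic SQP methods obtain exact convergence in one of two ways. The first is a prescribed sequence that scales the steps. This is the approach of Berahas et al.\ \cite{BCRZ}, whose complexity is studied by Curtis et al.\ \cite{COR}, and of the recent trust-region method of Wang et al.\ \cite{WFN} for heavy-tailed noise. The second is a growing sample size, as in Na et al.\ \cite{NAK} and in \cite{QK}. For persistent noise and steps governed by an acceptance test, Berahas et al.\ \cite{BXZ}, Fang et al.\ \cite{FLN} and Oztoprak and Byrd \cite{OB} guarantee an accuracy limited by the noise level. In this literature a divergent penalty parameter is an obstacle, and it is commonly excluded by assumption; see, for instance, \cite[Assumption 3.2]{BXZ}.

The unconstrained picture is similar. The Armijo search on the current batch converges under interpolation \cite{Vaswani19}, and variants for persistent noise insert a decreasing factor \cite{JS}. Even a decreasing factor may leave a bias, because the step size is correlated with the gradient \cite{Vaswani22}. We know of no earlier theorem in which a plain Armijo test, at a fixed sample size and under nondegenerate noise, drives the residual to zero.

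Three difficulties have to be overcome:
\begin{enumerate}[(a)]
\item The step size is enlarged after every success, so any decay must be derived from the dynamics.
\item The batch that proposes a step also judges it, so the accepted steps are biased.
\item The penalty parameter can increase only at infeasible points, and we need to bound it from below.
\end{enumerate}
The mechanism behind our results is the Maratos effect \cite{Maratos}. A tangential step with step size $\alpha$ changes a curved constraint by about $\alpha^2$. A merit function with penalty parameter $\rho_k$ therefore holds $\alpha_k$ near $1/\rho_k$ on average. Large gradient errors raise $\rho_k$, so the tail of the noise supplies a diminishing step size.

Let $r_k$ be the squared norm of the projected gradient plus the constraint violation, the latter capped at one. Let $\bar r_K$ be its average over $K$ iterations. Under Assumptions \ref{ass:prob} and \ref{ass:noise} we prove the following almost sure behavior.
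\begin{center}
\begin{tabular}{l|l|l|l}
gradient noise & penalty parameter & average residual & last residual\\ \hline
bounded & bounded & $\liminf\bar r_K>0$ & $\limsup r_k>0$\\
Gaussian & $\rho_K\asymp(\log K)^{1/2}$ & $\bar r_K\asymp(\log K)^{-1/2}$ & $\limsup r_k>0$\\
power tail & polynomial growth & polynomial decay & $r_k\to0$
\end{tabular}
\end{center}
The lower bound in the Gaussian rate uses nondegeneracy of the KKT points, and the last entry uses a Sard condition. Infinite variance is allowed.

Several ingredients are borrowed. Adding a step size term to the potential function follows \cite{PS,QK}. The use of symmetric noise to obtain descent from an odd nonlinearity is familiar from nonlinear stochastic gradient methods; see Jakoveti\'c et al.\ \cite{Jak}. The end of the proof of Theorem \ref{thm:power} is a standard stochastic approximation argument \cite{Benaim}. A different form of automatic step size decay, caused by scale invariance, is analyzed by Arora et al.\ \cite{ALL}.

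Section \ref{sec:alg} states the algorithm and the estimates that hold for every sample. Section \ref{sec:stoch} contains the probabilistic analysis. Section \ref{sec:ex} gives examples, and Section \ref{sec:conc} concludes.

\medskip
\emph{Notation.} The norm $\|\cdot\|$ is Euclidean, and a subscript $k$ on a function of $x$ indicates evaluation at $x_k$. Let $P(x)$ be the orthogonal projector onto $\mathcal T(x)=\ker\nabla h(x)^T$, and put
\[
\phi=\|h\|_\infty,\quad \bphi=\min\{\phi,1\},\quad \mu=P\nabla f,\quad \chi=\|\mu\|,\quad r=\chi^2+\bphi,\quad \bar r_K=\frac1K\sum_{k<K}r_k .
\]
Thus $x$ is a KKT point exactly when $r(x)=0$. The letters $c$ and $C$ denote positive deterministic constants that may change between occurrences. They do not depend on $k$, $K$ or the initial penalty parameter. Constants implicit in $O(\cdot)$ may be random.

\section{A Robust SQP Algorithm with a Fixed Sample Size}\label{sec:alg}

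At $x_k$ the method first solves the linear program
\begin{equation}\label{eq:lp}
y_k=\min\{\|h_k+\nabla h_k^Tp\|_\infty:\ \|p\|_\infty\le\sigma_k\},\qquad \sigma_k=\min\{\sigma_u,\kappa_u\phi_k\}.
\end{equation}
Let $p_k$ be a minimizer and $\Delta_k=\phi_k-y_k$. Next it draws a batch of fixed size, possibly one. Let $F_k(\cdot)$ be the average of $F(\cdot,\xi)$ over this batch, and let $g_k=\nabla F_k(x_k)$. The direction $d_k$ solves
\begin{equation}\label{eq:qp}
\min_d\ g_k^Td+\tfrac12\|d\|^2\qquad\text{s.t.}\quad\|h_k+\nabla h_k^Td\|_\infty\le y_k,\quad\|d\|\le\beta .
\end{equation}
The penalty parameter is updated by
\begin{equation}\label{eq:pen}
\rho_{k+1}=\begin{cases}\rho_k,& g_k^Td_k+\frac12\|d_k\|^2\le\rho_k\Delta_k,\\
\max\{(g_k^Td_k+\frac12\|d_k\|^2)/\Delta_k,\ 2\rho_k\},&\text{otherwise.}\end{cases}
\end{equation}
The predicted reduction $D_k=-g_k^Td_k+\rho_{k+1}\Delta_k$ then satisfies $D_k\ge\frac12\|d_k\|^2$. The iteration is successful, an event denoted by $S_k$, if
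\begin{equation}\label{eq:test}
F_k(x_k+\alpha_kd_k)+\rho_{k+1}\phi(x_k+\alpha_kd_k)\le F_k(x_k)+\rho_{k+1}\phi_k-\theta\alpha_kD_k .
\end{equation}

\begin{algorithm}[ht]
\caption{Robust stochastic SQP with a fixed sample size}\label{alg}
\begin{algorithmic}
\State Parameters: $\sigma_u,\kappa_u,\alpha_{\max}>0$, $\beta\ge2\sqrt n\,\sigma_u$, $\gamma>1$, $\theta\in(0,1)$.
\State Choose $x_0\in\R^n$, $\rho_0\ge1$ and $\alpha_0\in\mathcal A=\{\alpha_{\max}\gamma^{-i}:i=0,1,\dots\}$.
\For{$k=0,1,2,\dots$}
\State Solve \eqref{eq:lp}, draw a batch, solve \eqref{eq:qp} and apply \eqref{eq:pen}.
\If{\eqref{eq:test} holds}
\State $x_{k+1}=x_k+\alpha_kd_k$ and $\alpha_{k+1}=\min\{\gamma\alpha_k,\alpha_{\max}\}$.
\Else
\State $x_{k+1}=x_k$ and $\alpha_{k+1}=\alpha_k/\gamma$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

This is Algorithm 2 of \cite{QK} for equality constraints, with $H_k=I$ and with one batch supplying the gradient and both function values. The variables that only regulate the sample size have been dropped. We make one change, which the proofs use: the bound on $d$ is Euclidean, as \cite{BH} permits, whereas \cite{QK} uses the $\ell_\infty$ norm.

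\begin{assumption}\label{ass:prob}
There are a set $\Omega\subseteq\R^n$ containing all iterates and a constant $\delta_0>0$ such that:
\begin{enumerate}[({A}1)]
\item $f$ and $h$ are $C^3$ on $\R^n$, with bounded derivatives of orders one, two and three;
\item on $\Omega$, the singular values of $\nabla h$ are at least $\delta_0$, and $f/(1+\phi)$ is bounded;
\item if $x\in\Omega$ and $\phi(x)\le\delta_0$, then for each $i$ the extreme eigenvalues of the quadratic form $\nabla^2h_i(x)$ on $\mathcal T(x)$ differ by at least $\delta_0$;
\item the gradients $\nabla F_k$ have a common deterministic Lipschitz constant.
\end{enumerate}
\end{assumption}

The set $\Omega$ need not be bounded. Condition (A3) is the curvature hypothesis. It implies $n-m\ge2$, and Section \ref{sec:ex} explains why it is generic for $n-m\ge3$. We write $M=\sup\|\nabla f\|$. By (A1) and (A2), $\mu$ is bounded and Lipschitz on $\Omega$. It also has bounded first and second derivatives in a neighborhood of $\Omega$ of fixed width. Assumption \ref{ass:prob} is in force from now on.

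\begin{lemma}\label{lem:basic}
The following hold at every iteration.
\begin{enumerate}[(i)]
\item $\Delta_k\ge c\bphi_k$ and $\rho_{k+1}\le\max\{\rho_k,C(1+\|g_k\|)\}$.
\item The step is successful if $\alpha_k\le1$ and $D_k\ge C\rho_{k+1}\alpha_k\|d_k\|^2$. Moreover, $\alpha_k\ge c/\rho_k$.
\item On $S_k$, $\ \phi_{k+1}\le\phi_k-c\alpha_k\bphi_k+C\alpha_k(1+\|g_k\|)/\rho_k$.
\item There is a vector $z_k$, determined by $x_k$ and $\rho_k$, with $\|z_k\|\le C\rho_k$, such that $\rho_{k+1}\ge2\rho_k$ whenever $\|g_k-z_k\|^2<2\rho_k\Delta_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The least-norm solution of $h_k+\nabla h_k^Tp=0$ has norm at most $\sqrt m\,\phi_k/\delta_0$. Shortening it to be feasible for \eqref{eq:lp} gives $\Delta_k\ge\min\{\phi_k,\delta_0\sigma_k/\sqrt m\}\ge c\bphi_k$. The vector $p_k$ is feasible for \eqref{eq:qp} and $\|p_k\|\le C\bphi_k$. Hence
\[
g_k^Td_k+\tfrac12\|d_k\|^2\le C(1+\|g_k\|)\Delta_k .
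\]
This shows that \eqref{eq:pen} is well defined and gives the bound on $\rho_{k+1}$.

(ii) For $\alpha_k\le1$, convexity of the norm gives $\|h_k+\alpha_k\nabla h_k^Td_k\|_\infty\le\phi_k-\alpha_k\Delta_k$. Since $\rho_{k+1}\ge1$, the left side of \eqref{eq:test} is at most
\[
F_k(x_k)+\rho_{k+1}\phi_k-\alpha_kD_k+C\rho_{k+1}\alpha_k^2\|d_k\|^2 .
\]
This proves the first claim. As $D_k\ge\frac12\|d_k\|^2$, a rejection requires $\alpha_k>c/\rho_{k+1}$. The second claim follows by induction.

(iii) Divide \eqref{eq:test} by $\rho_{k+1}\ge\rho_k$, and use (i), (A4) and $\|d_k\|\le\beta$.

(iv) Choose $i$ and a sign $\varsigma$ with $\varsigma h_i(x_k)=\phi_k$, and let $z_k=-2\rho_k\varsigma\nabla h_i(x_k)$. Feasibility of $d_k$ gives $z_k^Td_k\ge2\rho_k\Delta_k$. Therefore
\[
g_k^Td_k+\tfrac12\|d_k\|^2\ge2\rho_k\Delta_k-\tfrac12\|g_k-z_k\|^2>\rho_k\Delta_k .\qedhere
\]
\end{proof}

Split $g_k=u_k+v_k$ and $d_k=t_k+n_k$, where $u_k=P_kg_k$ and $t_k=P_kd_k$. For $u_k\ne0$, put $\omega_k=u_k/\|u_k\|$ and $\ell_k=\|t_k\|$. A quantity is called \emph{radial} if, given $(x_k,\alpha_k,\rho_k)$, it depends only on $\|u_k\|$ and $v_k$. Our model of the violation at the trial point is
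\[
\tilde\phi_k=\max_i\Big|h_i(x_k)+\alpha_k\nabla h_i(x_k)^Tn_k+\tfrac12\alpha_k^2\,t_k^T\nabla^2h_i(x_k)t_k\Big| .
\]

\begin{lemma}\label{lem:split}
We have $t_k=-\ell_k\omega_k$ and $\|n_k\|\le C\bphi_k$. The quantities $n_k$, $\ell_k$, $g_k^Td_k$, $\rho_{k+1}$ and $D_k$ are radial. There is $\delta_1\in(0,\delta_0]$ such that
\begin{equation}\label{eq:ell}
\min\{\|u_k\|,\beta/2\}\le\ell_k\le\|u_k\|\qquad\text{whenever }\phi_k\le\delta_1 .
\end{equation}
Finally,
\begin{equation}\label{eq:model}
|\phi(x_k+\alpha_kd_k)-\tilde\phi_k|\le C\alpha_k^2(\alpha_k\ell_k^3+\bphi_k),\qquad|\phi_{k+1}-\phi_k|\le C\alpha_k(\alpha_k+\bphi_k).
\end{equation}
\end{lemma}

\begin{proof}
The feasible set of \eqref{eq:qp} is invariant under orthogonal maps of $\mathcal T(x_k)$, and the solution is unique. Hence $n_k$, $\ell_k$ and $g_k^Td_k$ are radial, and so are $\rho_{k+1}$ and $D_k$. Minimizing over $t$ with $n_k$ fixed gives $t_k=-\ell_k\omega_k$ with
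\[
\ell_k=\min\{\|u_k\|,(\beta^2-\|n_k\|^2)^{1/2}\}.
\]
From $\|\nabla h_k^Tn_k\|_\infty\le2\phi_k$, (A2) and $\|n_k\|\le\beta$ we get $\|n_k\|\le C\bphi_k$. This yields \eqref{eq:ell}, and \eqref{eq:model} follows by Taylor expansion.
\end{proof}

\section{Stochastic Setting}\label{sec:stoch}

\subsection{Random gradient estimates}

Let $\mathcal F_k$ be generated by the batches drawn before iteration $k$, so that $x_k$, $\alpha_k$ and $\rho_k$ are $\mathcal F_k$-measurable. We write $\E_k$ and $\Pb_k$ for conditioning on $\mathcal F_k$. The following assumption holds throughout this section.

\begin{assumption}\label{ass:noise}
The error $e_k=g_k-\nabla f_k$ is independent of $\mathcal F_k$ and has density $\pi(\|e\|)$. The function $\pi$ is $C^1$ and nonincreasing on $[0,\infty)$, with $\pi'(s)<0$ whenever $s>0$ and $\pi(s)>0$. Also, $\E\|e_k\|^q<\infty$ for some $q>1$.
\end{assumption}

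We call the noise \emph{unbounded} if $\pi>0$ everywhere, and \emph{bounded} otherwise. The one-dimensional marginals of $e_k$ have a bounded density, because $\int_0^\infty\pi(s)s^{n-2}ds<\infty$. Lemma \ref{lem:basic}(i) and the Borel--Cantelli lemma give
\begin{equation}\label{eq:rhoup}
\rho_K\le\rho_0+C\big(1+\max_{k<K}\|e_k\|\big)=o(K^{1/q})\qquad\text{almost surely.}
\end{equation}

Besides the Azuma--Hoeffding inequality, we use two classical facts.

\begin{theorem}[{\cite{RS}; \cite[Theorem 12.15]{Williams}}]\label{thm:tools}
\leavevmode
\begin{enumerate}[(i)]
\item Let $X_k,a_k,b_k\ge0$ be adapted, with $\E_kX_{k+1}\le X_k-a_k+b_k$. Almost surely on $\{\sum b_k<\infty\}$, the sequence $X_k$ has a finite limit and $\sum a_k<\infty$.
\item Let $A_k\in\mathcal F_{k+1}$. Almost surely, either $\sum\Pb_k(A_k)<\infty$, or $\sum_{k<K}\one_{A_k}\big/\sum_{k<K}\Pb_k(A_k)\to1$.
\end{enumerate}
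\end{theorem}

\subsection{Preliminary results}

Curvature enters the analysis only through the next lemma.

\begin{lemma}\label{lem:anti}
Let $\phi_k\le\delta_1$, let $\tau$ be radial and let $\varepsilon>0$. For fixed $\|u_k\|$ and $v_k$, the directions $\omega_k$ for which $|\tilde\phi_k-\tau|\le\varepsilon\alpha_k^2$ make up a fraction at most $C\sqrt\varepsilon/\ell_k$ of the unit sphere of $\mathcal T(x_k)$. Consequently,
\[
\Pb_k(|\tilde\phi_k-\tau|\le\varepsilon\alpha_k^2)\le C\sqrt\varepsilon .
\]
\end{lemma}

\begin{proof}
The set of these directions is covered by $2m$ sets of the form
\[
\{\omega:\ |\tfrac12\ell_k^2\,\omega^T\nabla^2h_i(x_k)\omega-\tau'|\le\varepsilon\},\qquad\tau'\in\R .
\]
Let $\omega$ be uniform on the sphere. Write its coordinates along the two extreme eigenvectors in (A3) as $(s\cos\vartheta,s\sin\vartheta)$. Given the other coordinates, $\vartheta$ is uniform, and the quadratic form equals a constant plus $A\cos2\vartheta$ with $A\ge\delta_0\ell_k^2s^2/4$. An interval of length $2\varepsilon$ therefore has conditional probability at most $C\sqrt{\varepsilon/A}$. Since $1/s$ is integrable on the sphere, the first claim follows.

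The conditional density of $g_k$ is at most $\bar\pi(g)=\pi(\max\{\|g\|-M,0\})$, which does not depend on $\omega_k$. By the first claim and \eqref{eq:ell}, the probability is at most
\[
C\sqrt\varepsilon\int\bar\pi(g)\big(1+\|P_kg\|^{-1}\big)\,dg .
\]
Polar coordinates and $n-m\ge2$ show that this integral is a finite constant.
\end{proof}

The acceptance test is nearly blind to the sign of $u_k$. We use this to show that the accepted steps still point downhill on average.

\begin{lemma}\label{lem:drift}
Let $\phi_k\le\delta_1$ and $\varepsilon_0=1/(2\gamma+2)$. There is a constant $c_1>0$ such that
\begin{align}
\mu_k^T\E_k[\one_{S_k}t_k]&\le-c_1\chi_k^2\max\{\Pb_k(S_k)-\varepsilon_0,0\}+C\chi_k\sqrt{\alpha_k+\bphi_k},\label{eq:drift}\\
\|\E_k[\one_{S_k}t_k]\|&\le C\sqrt{r_k+\alpha_k}.\label{eq:mean}
\end{align}
\end{lemma}

\begin{proof}
The quantity $\tau=\phi_k-\alpha_k(\theta D_k+g_k^Td_k)/\rho_{k+1}$ is radial. By (A4) and $1/\rho_{k+1}\le C\alpha_k$, the test \eqref{eq:test} compares $\phi(x_k+\alpha_kd_k)$ with a number within $C\alpha_k^3$ of $\tau$. Let $\tilde S=\{\tilde\phi_k\le\tau\}$. By \eqref{eq:model}, the events $S_k$ and $\tilde S$ can differ only when $|\tilde\phi_k-\tau|\le C\alpha_k^2(\alpha_k+\bphi_k)$. Lemma \ref{lem:anti} gives
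\begin{equation}\label{eq:symdiff}
\Pb_k(S_k\,\triangle\,\tilde S)\le C\sqrt{\alpha_k+\bphi_k}.
\end{equation}

The reflection $u_k\mapsto-u_k$ preserves $\tilde S$, reverses $t_k$, and replaces $\|e_k\|^2$ by $\|e_k\|^2+4\mu_k^Tu_k$. If $\mu_k=0$, then $\E_k[\one_{\tilde S}t_k]=0$ and we are done. Otherwise let $B=\{\mu_k^Tu_k>0\}$. Pairing each point of $B$ with its reflection gives $\Pb_k(\tilde S\cap B)\ge\frac12\Pb_k(\tilde S)$ and
\begin{equation}\label{eq:pair}
\E_k[\one_{\tilde S}t_k]=-\E_k[\one_{\tilde S\cap B}\,W\ell_k\omega_k],\qquad W=1-\frac{\pi\big((\|e_k\|^2+4\mu_k^Tu_k)^{1/2}\big)}{\pi(\|e_k\|)} .
\end{equation}
Here $0\le W\le1$ on $B$, and
\[
\E_k[\one_BW]=\Pb_k(B)-\Pb_k(B^c)=\Pb_k(|\mu_k^Te_k|<\chi_k^2)\le C\chi_k .
\]
Together with \eqref{eq:symdiff} and $\ell_k\le\beta$, this proves \eqref{eq:mean}.

Choose constants $0<s_1<s_2<s_3$ with $\pi(s_3)>0$, and $\varepsilon_1>0$, such that
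\[
G=\{s_1\le\|e_k\|\le s_2,\ |\mu_k^Tu_k|\ge\varepsilon_1\chi_k\}
\]
satisfies $\Pb_k(G)\ge1-\varepsilon_0/2$. On $G\cap B$ we have $\varepsilon_1\le\|u_k\|\le s_2+M$, so $\ell_k\ge c$ and $\mu_k^T\omega_k\ge c\chi_k$. There we also have $W\ge c\chi_k$, since $\pi'\le-c$ on $[s_1,s_3]$ and $\chi_k\le M$. The product $W\ell_k\mu_k^T\omega_k$ is nonnegative on all of $B$. Thus \eqref{eq:pair} gives
\[
\mu_k^T\E_k[\one_{\tilde S}t_k]\le-c\chi_k^2\,\Pb_k(\tilde S\cap B\cap G)\le-\tfrac c2\chi_k^2\max\{\Pb_k(\tilde S)-\varepsilon_0,0\}.
\]
Now \eqref{eq:drift} follows from \eqref{eq:symdiff}.
\end{proof}

Next we show that the step size drifts downward unless the accepted steps cause a visible constraint violation. For $\eta>0$ define
\[
L_k=S_k\cap\big(\{\phi_k>\eta\}\cup\{|\phi_{k+1}-\phi_k|>\eta\alpha_k^2\}\big).
\]
If the noise is bounded, we also include $S_k\cap\{\chi_k>\eta\}$ in $L_k$.

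\begin{lemma}\label{lem:step}
For each integer $j\ge0$ there are $\eta>0$ and $\Lambda:\mathcal A\to\R$, with $c\alpha^{2j}\le\Lambda(\alpha)-\Lambda(\alpha/\gamma)\le C\alpha^{2j}$, such that
\[
\E_k\Lambda(\alpha_{k+1})\le\Lambda(\alpha_k)-c\alpha_k^{2j}+C\alpha_k^{2j}\,\Pb_k(L_k).
\]
The constants may depend on $j$.
\end{lemma}

\begin{proof}
Take $\eta\le\delta_1$. We bound $Q_k=\Pb_k(S_k\setminus L_k)$ in two ways. We may suppose that $\phi_k\le\eta$, and for bounded noise that $\chi_k\le\eta$, since otherwise $Q_k=0$. On $S_k\setminus L_k$, \eqref{eq:model} gives
\begin{equation}\label{eq:quiet}
|\tilde\phi_k-\phi_k|\le C\alpha_k^2(\eta+\alpha_k\ell_k^3).
\end{equation}

First, Lemma \ref{lem:anti} yields $Q_k\le C\sqrt{\eta+\alpha_k}$. Fix $\bar\alpha\in\mathcal A$ so small that $(1+\gamma^{2j})Q_k\le\frac12$ whenever $\eta,\alpha_k\le\bar\alpha$.

Second, for small $s>0$ consider the gradients with
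\[
s\le\|u_k\|\le2s,\qquad\|v_k-(I-P_k)\nabla f_k\|\le s .
\]
For these, $\ell_k=\|u_k\|$. If $\eta\le s^3$, Lemma \ref{lem:anti} shows that \eqref{eq:quiet} holds on a fraction at most $C\sqrt s$ of this set, whatever the value of $\alpha_k$. Fix $s<1$ so that this fraction is at most $\frac12$ and $\pi(4s)>0$. The density on the set is at least $\pi(3s+\chi_k)$. This is at least $\pi(3s+M)>0$ for unbounded noise, and at least $\pi(4s)$ for bounded noise. Hence $Q_k\le1-2\zeta$ for a constant $\zeta>0$.

Set $\eta=\min\{\delta_1,\bar\alpha,s^3\}$. Define $\lambda(\alpha)=\alpha^{2j}$ for $\alpha\le\bar\alpha$, and $\lambda(\gamma\alpha)=\zeta\lambda(\alpha)$ for the finitely many $\alpha\in\mathcal A$ with $\alpha\ge\bar\alpha$. Let $\Lambda(\alpha)-\Lambda(\alpha/\gamma)=\lambda(\alpha)$. Then
\[
\E_k\Lambda(\alpha_{k+1})-\Lambda(\alpha_k)\le-\lambda(\alpha_k)+\big(\lambda(\alpha_k)+\lambda(\gamma\alpha_k)\big)\big(Q_k+\Pb_k(L_k)\big).
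\]
The contribution of $Q_k$ is at most $\frac12\lambda(\alpha_k)$ if $\alpha_k<\bar\alpha$. Otherwise it is at most $(1+\zeta)(1-2\zeta)\lambda(\alpha_k)\le(1-\zeta)\lambda(\alpha_k)$.
\end{proof}

\subsection{Descent properties}

In this subsection the noise is unbounded. For $j\ge1$, normalize the function in Lemma \ref{lem:step} by $\Lambda(0+)=0$, so that $0\le\Lambda(\alpha)\le C\alpha^{2j}$. Let $\psi(z)=\int_0^z\min\{s,1\}^{j-1}ds$.

\begin{lemma}\label{lem:U}
For each integer $j\ge1$ there is $C_1>0$ such that $U_k^{(j)}=\Lambda(\alpha_k)+\alpha_k\bphi_k^{\,j}+C_1\psi(\phi_k)$ satisfies
\[
\E_kU^{(j)}_{k+1}\le U_k^{(j)}-c\big(\alpha_k^{2j}+\alpha_k\bphi_k^{\,j}\big)+C\alpha_k\rho_k^{-j}.
\]
\end{lemma}

\begin{proof}
Write $\psi_k=\psi(\phi_k)$. Decrease $c$ in Lemma \ref{lem:basic}(iii) so that $\phi'=\phi_k-c\alpha_k\bphi_k\ge\phi_k/2$. By convexity,
\[
\psi_{k+1}\le\psi(\phi')+\psi'(\phi_{k+1})(\phi_{k+1}-\phi'),\qquad\psi(\phi')\le\psi_k-c\alpha_k\bphi_k^{\,j}.
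\]
Also $\bphi_{k+1}\le C(\bphi_k+\alpha_k^2)$ by \eqref{eq:model}. Hence, on $S_k$,
\[
\psi_{k+1}-\psi_k\le-c\alpha_k\bphi_k^{\,j}+w_k,\qquad w_k=C(\bphi_k+\alpha_k^2)^{j-1}\alpha_k(1+\|g_k\|)/\rho_k .
\]
Put $Y_k=\one_{S_k}(|\psi_{k+1}-\psi_k|+\alpha_k\bphi_k^{\,j})$. Since $|z|=-z+2\max\{z,0\}$, on every iteration
\begin{equation}\label{eq:Y}
Y_k\le C(\psi_k-\psi_{k+1}+2w_k).
\end{equation}

We have $\alpha_k^{2j}\one_{L_k}\le CY_k$. This is clear if $\phi_k>\eta$, and otherwise it follows from $|\psi_{k+1}-\psi_k|\ge\psi(|\phi_{k+1}-\phi_k|)$. Moreover, $|\bphi_{k+1}^{\,j}-\bphi_k^{\,j}|\le j|\psi_{k+1}-\psi_k|$. Treating successes and rejections separately, we get
\[
\alpha_{k+1}\bphi_{k+1}^{\,j}-\alpha_k\bphi_k^{\,j}\le-(1-\gamma^{-1})\alpha_k\bphi_k^{\,j}+CY_k .
\]
Add this to the inequality of Lemma \ref{lem:step} and use \eqref{eq:Y}. For a suitable $C_1$ we obtain
\[
\E_kU_{k+1}^{(j)}\le U_k^{(j)}-c\big(\alpha_k^{2j}+\alpha_k\bphi_k^{\,j}\big)+2C_1\E_kw_k .
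\]
Finally, $\E_kw_k\le C\alpha_k(\bphi_k^{\,j-1}+\alpha_k^{2j-2})/\rho_k$. By Young's inequality and $\rho_k\ge1$, this is at most $\varepsilon(\alpha_k\bphi_k^{\,j}+\alpha_k^{2j})+C_\varepsilon\alpha_k\rho_k^{-j}$ for any $\varepsilon>0$.
\end{proof}

\begin{lemma}\label{lem:V}
There is $\nu>0$ such that $V_k=f_k+\nu\alpha_k\chi_k^2$ satisfies $|V_{k+1}-V_k|\le C\alpha_k$ and
\[
\E_kV_{k+1}\le V_k-c\alpha_k\chi_k^2+C\alpha_k(\alpha_k+\bphi_k).
\]
\end{lemma}

\begin{proof}
The first bound holds for any fixed $\nu$, and it implies the second when $\phi_k>\delta_1$. Let $\phi_k\le\delta_1$. Taylor expansion and \eqref{eq:drift} give
\[
\E_kf_{k+1}-f_k\le-c_1\alpha_k\chi_k^2(\Pb_k(S_k)-\varepsilon_0)+C\alpha_k\chi_k\sqrt{\alpha_k+\bphi_k}+C\alpha_k(\alpha_k+\bphi_k).
\]
Since $\chi^2$ is Lipschitz on $\Omega$ and $1-\gamma^{-1}=2\varepsilon_0(\gamma-\gamma^{-1})$,
\[
\E_k[\alpha_{k+1}\chi_{k+1}^2]-\alpha_k\chi_k^2\le(\gamma-\gamma^{-1})\alpha_k\chi_k^2(\Pb_k(S_k)-2\varepsilon_0)+C\alpha_k^2 .
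\]
With $\nu=c_1/(\gamma-\gamma^{-1})$, the terms in $\Pb_k(S_k)$ cancel and leave $-c_1\varepsilon_0\alpha_k\chi_k^2$. Young's inequality absorbs the square root term.
\end{proof}

The two lemmas combine into the descent inequality of a stochastic gradient method with step size $1/\rho_k$.

\begin{theorem}\label{thm:descent}
For a sufficiently large $C_2$, the process $\Phi_k=V_k+C_2(1+U_k^{(1)})$ satisfies $0\le\Phi_k\le C(1+\phi_k)$, $|\Phi_{k+1}-\Phi_k|\le C\alpha_k$ and, for some $c_2>0$,
\begin{equation}\label{eq:descent}
\E_k\Phi_{k+1}\le\Phi_k-c_2\alpha_k(r_k+\alpha_k)+C\rho_k^{-2}.
\end{equation}
\end{theorem}

\begin{proof}
The bounds on $\Phi_k$ and its increments follow from (A2), Lemma \ref{lem:V} and \eqref{eq:model}. For \eqref{eq:descent}, add $C_2$ times Lemma \ref{lem:U} with $j=1$ to Lemma \ref{lem:V}. Then use $\alpha_k/\rho_k\le\varepsilon\alpha_k^2+\rho_k^{-2}/(4\varepsilon)$ with small $\varepsilon$.
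\end{proof}

\subsection{Bounded and unbounded penalty parameters}

\begin{theorem}\label{thm:pen}
The following hold almost surely.
\begin{enumerate}[(i)]
\item If the noise is bounded, then $\rho_k$ is bounded and $\liminf_K\bar r_K>0$.
\item If the noise is unbounded, then $K\pi(C\rho_K)=O(\rho_K^n)$. In particular, $\rho_K\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:step} with $j=0$. The variables $\Lambda(\alpha_{k+1})-\Lambda(\alpha_k)-C\one_{L_k}$ are bounded and have conditional mean at most $-c$. By Lemma \ref{lem:basic}(ii) and \eqref{eq:rhoup}, $|\Lambda(\alpha_K)|=O(\log K)$. The strong law for bounded martingale differences therefore gives $\sum_{k<K}\one_{L_k}\ge cK$ for all large $K$.

On $L_k$ we have $\max\{\bphi_k,\bphi_{k+1}\}\ge c\rho_k^{-2}$, unless the noise is bounded and $\chi_k>\eta$. For bounded noise, $\rho_k$ is bounded by \eqref{eq:rhoup}, and (i) follows.

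For unbounded noise, at least $cK$ of the indices $k<K$ satisfy $\bphi_k\ge c\rho_k^{-2}$. At such an index, by Lemma \ref{lem:basic}(i) and (iv), the penalty parameter increases whenever $g_k$ lies in a ball of radius $c\rho_k^{-1/2}$ about $z_k$. On this ball $\|e_k\|\le C\rho_k$. Since $\rho_k\le\rho_K$,
\[
\sum_{k<K}\Pb_k(\rho_{k+1}>\rho_k)\ge cK\rho_K^{-n/2}\pi(C\rho_K).
\]
The number of increases before iteration $K$ is at most $\log_2\rho_K$. By Theorem \ref{thm:tools}(ii), the left side is $O(1+\log\rho_K)$. This proves (ii).
\end{proof}

\subsection{Convergence with unbounded penalty parameters}

\begin{theorem}\label{thm:mean}
Let the noise be unbounded. Almost surely, for all large $K$,
\begin{equation}\label{eq:sums}
\sum_{k<K}(r_k+\alpha_k)\le C\sum_{k<K}\frac1{\rho_k}+C\rho_K\log K,\qquad\sum_{k<K}\alpha_k^2\le C\sum_{k<K}\frac1{\rho_k^2}+C\log K .
\end{equation}
In particular, $\bar r_K\to0$ almost surely.
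\end{theorem}

\begin{proof}
Let $X_k=\Phi_{k+1}-\E_k\Phi_{k+1}$, so that $|X_k|\le C\alpha_k$. By Hoeffding's lemma there is a constant $s>0$ with $\E_k\exp(s(X_k-\frac12c_2\alpha_k^2))\le1$. Thus, for fixed $i\le l$, the sum $\sum_{k=i}^{l-1}(X_k-\frac12c_2\alpha_k^2)$ exceeds $4s^{-1}\log K$ with probability at most $K^{-4}$. Apply a union bound, the Borel--Cantelli lemma and \eqref{eq:descent}. Almost surely, for all large $K$ and all $0\le i\le l\le K$,
\begin{equation}\label{eq:window}
\Phi_l-\Phi_i+\sum_{k=i}^{l-1}\Big(\tfrac12c_2\alpha_k(r_k+\alpha_k)-C\rho_k^{-2}\Big)\le C\log K .
\end{equation}
The choice $i=0$, $l=K$ gives the second bound in \eqref{eq:sums}.

We next bound $\Phi_l$. Since $\alpha_k\ge c/\rho_k$ and $\rho_k\to\infty$, there is a random $k_0$ such that the summand in \eqref{eq:window} is nonnegative whenever $k\ge k_0$ and $\phi_k\ge1$. Given $k_0\le l\le K$, let $i$ be the least index in $[k_0,l]$ such that $\phi_k\ge1$ for all $i\le k<l$. Either $i=k_0$, or $\phi_{i-1}<1$ and so $\Phi_i\le C$. Hence $\max_{l\le K}\Phi_l\le C\log K$ for large $K$.

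Now let $[i,l)$ be a maximal subinterval of $[0,K)$ on which $\rho_k$ is constant. Multiplying \eqref{eq:window} by $\rho_i$ and using $\rho_k\alpha_k\ge c$ gives
\[
\sum_{k=i}^{l-1}(r_k+\alpha_k)\le C\sum_{k=i}^{l-1}\rho_k^{-1}+C\rho_i\log K .
\]
The penalty parameter at least doubles from one interval to the next, so the values $\rho_i$ add up to at most $2\rho_K$. This proves the first bound. Its right side is $o(K)$ by Theorem \ref{thm:pen}(ii) and \eqref{eq:rhoup}.
\end{proof}

Theorems \ref{thm:pen} and \ref{thm:mean} answer the question of the introduction.

\begin{corollary}
Almost surely, the following are equivalent: $\bar r_K\to0$; $\rho_k\to\infty$; the noise is unbounded.
\end{corollary}

For heavier tails no averaging is needed. Let $\mathcal V$ be the closed set of all limits of $f$ along sequences in $\Omega$ on which $r\to0$. If $f$ and $h$ are $C^n$ and $\Omega\cap\{\phi\le\delta_0\}$ is compact, then $\mathcal V$ has empty interior by Sard's theorem.

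\begin{theorem}\label{thm:power}
Suppose that $\pi(s)\ge cs^{-b}$ for some $b>0$ and all large $s$. Then, almost surely, $\alpha_k\to0$, $\sum\alpha_k=\infty$, $\phi_k\to0$ and
\[
\bar r_K=O\big(K^{-1/(n+b)}+K^{1/q-1}\log K\big).
\]
If $\mathcal V$ has empty interior, then almost surely $f_k$ converges and $r_k\to0$. Every limit point of $\{x_k\}$ is then a KKT point.
\end{theorem}

\begin{proof}
Theorem \ref{thm:pen}(ii) gives $K=O(\rho_K^{n+b})$. The rate follows from \eqref{eq:sums} and \eqref{eq:rhoup}. Also $\sum\alpha_k\ge c\sum\rho_k^{-1}=\infty$ by \eqref{eq:rhoup}.

Fix an integer $j>n+b$, so that $\sum\rho_k^{-j}<\infty$. By Lemma \ref{lem:U} and Theorem \ref{thm:tools}(i), $U_k^{(j)}$ converges and
\[
\sum\alpha_k^{2j}<\infty,\qquad\sum\alpha_k\bphi_k^{\,j}<\infty .
\]
Thus $\alpha_k\to0$ and $\psi(\phi_k)$ converges. Its limit is zero because $\sum\alpha_k=\infty$.

Let $X_k=V_{k+1}-\E_kV_{k+1}$, so that $|X_k|\le C\alpha_k$. For rational $\varepsilon\in(0,1)$ define
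\[
Z_l=\max_{0\le i\le l}\sum_{k=i}^{l-1}(X_k-\varepsilon\alpha_k),\qquad\text{so that}\quad Z_{k+1}=\max\{0,Z_k+X_k-\varepsilon\alpha_k\}.
\]
The binomial theorem and Young's inequality give
\[
\E_kZ_{k+1}^{2j}\le Z_k^{2j}-2j\varepsilon\alpha_kZ_k^{2j-1}+C\alpha_k^2(Z_k+\alpha_k)^{2j-2}\le Z_k^{2j}-\varepsilon\alpha_kZ_k^{2j-1}+C_\varepsilon\alpha_k^{2j}.
\]
By Theorem \ref{thm:tools}(i) and $\sum\alpha_k=\infty$, we get $Z_k\to0$. Now sum Lemma \ref{lem:V}, recalling that $\alpha_k+\bphi_k\to0$. Almost surely, for every such $\varepsilon$, all large $i$ and all $l\ge i$,
\begin{equation}\label{eq:ode}
f_l-f_i\le\varepsilon+\sum_{k=i}^{l-1}\alpha_k(2\varepsilon-c\chi_k^2).
\end{equation}

The sequence $f_k$ is bounded by (A2). Suppose that it does not converge. Choose a nondegenerate closed interval $I\subset(\liminf f_k,\limsup f_k)$ that misses $\mathcal V$. Since $\phi_k\to0$, there is $\kappa>0$ such that $\chi_k\ge\kappa$ for all large $k$ with $f_k\in I$. Since $f_{k+1}-f_k\to0$, there are arbitrarily late $i<l$ with $f_i,\dots,f_l\in I$ and $f_l-f_i\ge|I|/2$. This contradicts \eqref{eq:ode} for small $\varepsilon$. Hence $f_k$ converges.

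Finally, suppose that $\chi_i\ge2\kappa>0$ for infinitely many $i$. By Lipschitz continuity there is $T>0$ such that $\chi_k\ge\kappa$ as long as $\alpha_i+\dots+\alpha_{k-1}\le T$. For large $i$, choose $l$ with $T/2\le\alpha_i+\dots+\alpha_{l-1}\le T$. Then \eqref{eq:ode} gives $f_l-f_i\le\varepsilon(1+2T)-c\kappa^2T/2$. For small $\varepsilon$ this contradicts the convergence of $f_k$.
\end{proof}

\subsection{Convergence rate for Gaussian and related noise}

We say that the noise has \emph{exponential type} $b>0$ if $cs^b\le-\log\pi(s)\le Cs^b$ for large $s$. Gaussian noise has type $2$. We call the problem \emph{nondegenerate} if there is $\delta_2>0$ such that
\[
\|\mu'(x)t\|\ge\delta_2\|t\|\qquad\text{for all }x\in\Omega\text{ with }r(x)\le\delta_2\text{ and all }t\in\mathcal T(x).
\]
At a KKT point, the restriction of $\mu'(x)$ to $\mathcal T(x)$ is the reduced Hessian of the Lagrangian.

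\begin{theorem}\label{thm:rate}
Let the noise have exponential type $b$, and put $R=(\log K)^{1/b}$. Almost surely, for all large $K$,
\[
cR\le\rho_K\le CR\qquad\text{and}\qquad\bar r_K\le C/R .
\]
If the problem is nondegenerate, then also $\bar r_K\ge c/R$.
\end{theorem}

\begin{proof}
The lower bound on $\rho_K$ follows from Theorem \ref{thm:pen}(ii). The upper bound follows from \eqref{eq:rhoup}, since $\max_{k<K}\|e_k\|\le CR$ eventually by the Borel--Cantelli lemma. Then \eqref{eq:sums} gives
\begin{equation}\label{eq:sums2}
\sum_{k<K}(r_k+\alpha_k)\le CK/R,\qquad\sum_{k<K}\alpha_k^2\le CK/R^2 .
\end{equation}

It remains to bound $\bar r_K$ from below. Taylor expansion gives
\begin{equation}\label{eq:mu}
\|\mu_{k+1}-\mu_k-\one_{S_k}\alpha_k\mu'(x_k)t_k\|\le C\alpha_k(\alpha_k+\bphi_k).
\end{equation}
The bound \eqref{eq:mean} holds trivially when $\phi_k>\delta_1$. Hence $\|\E_k\mu_{k+1}-\mu_k\|\le C\alpha_k\sqrt{r_k+\alpha_k}$ for all $k$. By \eqref{eq:sums2} and the Cauchy--Schwarz inequality, these norms sum over $k<K$ to at most $CKR^{-3/2}$.

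Fix $\varepsilon\in(0,1)$. The function $G(z)=(\|z\|^2+\varepsilon/R)^{1/2}$ is convex, with $\|\nabla G\|\le1$. Set
\[
B_k=G(\mu_{k+1})-G(\mu_k)-\nabla G(\mu_k)^T(\mu_{k+1}-\mu_k)\ge0 .
\]
By Azuma--Hoeffding and Borel--Cantelli, $\sum_{k<K}\nabla G(\mu_k)^T(\mu_{k+1}-\E_k\mu_{k+1})=O(K^{2/3})$. Thus, for large $K$ and with $C$ independent of $\varepsilon$,
\begin{equation}\label{eq:breg}
\sum_{k<K}B_k\le CKR^{-3/2}.
\end{equation}

Since $\alpha_K\ge c/R$, at least $K/2-o(K)$ of the first $K$ iterations are successful. Since $\Pb_k(\|u_k\|<s)\le Cs$, we can fix $s\le\beta/2$ so that eventually at most $K/8$ of the first $K$ iterations have $\|u_k\|<s$. For any fixed $a>0$, only $o(K)$ have $\alpha_k>a$, by \eqref{eq:sums2}. So at least $K/4$ iterations are successful with $\|u_k\|\ge s$ and $\alpha_k\le a$.

Choose $a$ small in terms of $\delta_2s$, and suppose that such an iteration has $r_k\le\varepsilon/R$. For large $K$, \eqref{eq:ell} and \eqref{eq:mu} give $\|\mu_{k+1}-\mu_k\|\ge c\alpha_k\ge c_3/R$. On the ball $\|z\|^2\le4\varepsilon/R$ we have $\nabla^2G\succeq c(R/\varepsilon)^{1/2}I$. For large $K$, the initial part of length $c_3/R$ of the segment from $\mu_k$ to $\mu_{k+1}$ lies in this ball. Hence $B_k\ge c\varepsilon^{-1/2}R^{-3/2}$.

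By \eqref{eq:breg}, this can happen at most $C\sqrt\varepsilon K$ times. Choose $\varepsilon$ with $C\sqrt\varepsilon\le\frac18$. Then at least $K/8$ iterations have $r_k>\varepsilon/R$.
\end{proof}

For these tails the averaging cannot be removed.

\begin{theorem}\label{thm:no}
If the noise has exponential type $b$, then $\limsup_k\phi_k>0$ almost surely.
\end{theorem}

\begin{proof}
Fix $C_3$ so that, almost surely, $\rho_K\le\bar R:=C_3(\log K)^{1/b}$ for large $K$. For given $K$, let $A_k$ be the event
\[
\|v_k\|\le1,\qquad T_k\le\|u_k\|\le T_k+1,\qquad\text{where }T_k=C_4(1+\bar R\alpha_k).
\]
We choose the constant $C_4$ large, then $\eta\le\delta_1$ small, and then $a\in\mathcal A$ small, with $a<\min\{\eta,1,\alpha_{\max}\}$. The event $L_k$ is defined with this $\eta$.

Suppose that $\rho_k\le\bar R$ and $\alpha_k\le a$. On $A_k$, Lemma \ref{lem:basic}(i) gives $\rho_{k+1}\le\bar R$ when $a$ is small and $K$ is large. Comparing $d_k$ with the feasible direction $(I-P_k)p_k-\frac\beta2\omega_k$ gives
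\[
D_k\ge-g_k^Td_k\ge\tfrac\beta2(T_k-1-\beta).
\]
For large $C_4$, Lemma \ref{lem:basic}(ii) then shows that $A_k\subseteq S_k$.

If $\phi_k>\eta$, it follows that $A_k\subseteq L_k$. If $\phi_k\le\eta$, then $\ell_k\ge\beta/2$ on $A_k$. Lemma \ref{lem:anti} shows that \eqref{eq:quiet} holds on a fraction at most $C\sqrt\eta\le\frac12$ of the region defining $A_k$, and $L_k$ occurs on the rest. This region has volume at least $c$. In both cases,
\[
\Pb_k(A_k\cap L_k)\ge c\,\pi(T_k+2+M)\ge\exp\big(-C-C(\bar R\alpha_k)^b\big),
\]
with constants independent of $a$.

Starting from such an index, consider the event that $A_k\cap L_k$ occurs consecutively, up to and including the iteration with step size $a$. Since the starting step size is at least $c/\bar R$, this takes at most $J=\lceil C\log\bar R\rceil$ iterations. The step sizes form a geometric sequence, so the conditional probability is at least
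\[
\exp\big(-CJ-C(\bar Ra)^b\big)\ge K^{-1/2}
\]
for small $a$ and large $K$. If this event occurs, $\phi$ exceeds $\eta a^2$ just before or just after its last iteration.

Make a first attempt at the first $k\ge K/2$ with $\rho_k\le\bar R$ and $\alpha_k\le a$. Make each further attempt at the first such index at least $J$ iterations after the start of the previous one. By \eqref{eq:sums2}, almost surely for large $K$ there are at least $N=\lfloor K/(4J)\rfloor$ attempts. The probability that $N$ attempts take place and all fail is at most $(1-K^{-1/2})^N$, which is summable in $K$. By Borel--Cantelli, $\phi_k>\eta a^2$ infinitely often.
\end{proof}

The slow rate comes from waiting for the noise to raise the penalty parameter. A large initial value removes the wait.

\begin{corollary}\label{cor:fast}
Let the noise be unbounded with finite variance. Run Algorithm \ref{alg} for $K$ iterations with $\rho_0=\sqrt K$. Then
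\[
\E\Big[\frac1K\sum_{k<K}\sqrt{r_k}\Big]\le CK^{-1/4}.
\]
\end{corollary}

\begin{proof}
Summing \eqref{eq:descent} gives $\E\sum_{k<K}r_k/\rho_k\le C(\Phi_0+K\rho_0^{-2})\le C$. The inequality in \eqref{eq:rhoup} gives $\E\rho_K\le C\sqrt K$. By the Cauchy--Schwarz inequality, the left side of the claim is at most
\[
\E\sqrt{\bar r_K}\le(\E\rho_K/K)^{1/2}\Big(\E\sum_{k<K}r_k/\rho_k\Big)^{1/2}\le CK^{-1/4}.\qedhere
\]
\end{proof}

Thus $O(\varepsilon^{-4})$ samples give expected stationarity $\varepsilon$ at a random iterate, with no knowledge of Lipschitz constants or of the variance. The acceptance test in \cite{FLN}, which allows far more general noise, uses $O(\varepsilon^{-6})$ samples.

\section{Examples}\label{sec:ex}

\subsection{Constraints}

Condition (A3) asks that the reduced Hessian of each constraint stay away from the multiples of the identity. Among quadratic forms on $\mathcal T(x)$, those multiples have codimension $\frac12(n-m)(n-m+1)-1$. This exceeds the dimension $n-m$ of the feasible set when $n-m\ge3$. By Thom's transversality theorem, a generic smooth $h$ then avoids them at every feasible point. In the next two examples, (A1)--(A3) are verified with no assumption on the iterates.

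\emph{Ellipsoids.} Let $n\ge4$, let $A$ be positive definite with eigenvalues $\lambda_1<\dots<\lambda_n$, and let
\[
h(x)=(1+x^TAx)^{1/2}-\sqrt2 .
\]
Take $\alpha_{\max}\le\frac12$ and $h(x_0)\ge0$. Convexity gives $h(x_k+\alpha_kd_k)\ge(1-2\alpha_k)h_k$, so $\Omega=\{h\ge0\}$ contains all iterates. Condition (A2) holds there for every $f$ satisfying (A1). The reduced Hessian is the restriction of $A/(1+x^TAx)^{1/2}$ to a hyperplane. By interlacing, its extreme eigenvalues differ by at least $(\lambda_{n-1}-\lambda_2)/(1+x^TAx)^{1/2}$, which gives (A3).

\emph{A nonconvex hypersurface.} For $z\in\R^4$ let
\[
h(z)=z_4-\sin z_1-\sin z_2-\cos(z_1+z_2).
\]
Let $f$ be bounded and satisfy (A1), and take $\Omega=\R^4$, so that all parameters and starting points are allowed. We have $\|\nabla h\|\ge1$. The reduced Hessian never vanishes, since $\sin z_1=\sin z_2=\cos(z_1+z_2)=0$ is impossible. It has the third coordinate direction in its kernel. Condition (A3) follows by periodicity.

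Some curvature is essential to the mechanism. With affine constraints and a feasible start, $\phi_k=0$ throughout. The penalty parameter then never moves, and the step sizes stay bounded away from zero.

\subsection{Noise}

Take $F(x,\xi)=f(x)+\xi^Tx$, so that (A4) holds and $e_k$ is the batch mean of $\xi$. Theorems \ref{thm:rate} and \ref{thm:no} cover centered isotropic Gaussian $\xi$ at every batch size. With one sample per iteration, Theorem \ref{thm:power} covers every isotropic Student distribution with more than one degree of freedom. Theorem \ref{thm:pen}(i) covers the density proportional to $\max\{s^2-\|\xi\|^2,0\}^2$ for every $s>0$.

On an ellipsoid with a linear objective, therefore, the single-sample method approaches the KKT set almost surely under Student noise of any scale. Under this bounded noise it fails to do so, however small $s$ is.

\section{Conclusions}\label{sec:conc}

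In the setting studied here, divergence of the penalty parameter is necessary and sufficient for the robust stochastic SQP method to converge on average at a fixed sample size. The curvature of the constraints turns the growing penalty parameter into a diminishing step size, and the symmetry of the noise keeps the accepted steps aligned with descent. The tail of the noise determines both the speed and the mode of convergence.

The proofs do not cover inequality constraints, an $\ell_\infty$ step bound, separate batches for the acceptance test, or noise without spherical symmetry. They also exclude the round sphere, which violates (A3). The exact boundary for $r_k\to0$ remains open. By Theorems \ref{thm:power} and \ref{thm:no}, it lies between the power tails and the stretched exponential tails.

\end{document}
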